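# On the Undecidability of Testing Market Data for Weak Gross Substitutability

Claude

*Autonomous unpublished manuscript*

**Abstract**

Algorithms for exchange markets that satisfy *weak gross substitutability* often see the market only through finitely many values of its excess demand. The ellipsoid method uses each value to discard a halfspace of prices. We ask exactly which prices such observations rule out. We construct a fixed finite table of exact observations, on a fixed but large number of goods, for which it is undecidable whether a given rational price vector is an equilibrium of some weak gross substitutes market that fits the table. It is therefore undecidable whether finite data are consistent with weak gross substitutability, and no test in the style of Afriat's theorem exists.

All prices in the construction are products of integer powers of 2 and 3. If all prices are integer powers of 2, both problems are complete for exponential time, and they are solvable in polynomial time for any fixed number of goods. The results hold with or without the usual continuity and boundary assumptions. Throughout, substitutability is required of the aggregate excess demand and not of each trader.

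## 1 Introduction

We begin with the model. There are $n$ goods, and prices range over the set $\mathbf{R}^n_{++}$ of vectors with positive coordinates. A *market* is given by its aggregate excess demand $Z:\mathbf{R}^n_{++}\to\mathbf{R}^n$, which satisfies *positive homogeneity*, $Z(\lambda\pi)=Z(\pi)$ for $\lambda>0$, and *Walras' law*, $\pi^TZ(\pi)=0$. An *equilibrium* is a price vector $\hat\pi$ with $Z(\hat\pi)=0$. The market satisfies *weak gross substitutability* (weak GS) if $\pi\le\pi'$ and $\pi_j=\pi'_j$ imply $Z_j(\pi)\le Z_j(\pi')$.

We call a weak GS market *regular* if $Z$ is continuous and bounded below, and $\max_jZ_j(\pi)\to\infty$ whenever the ratio of the largest to the smallest price tends to infinity. These are the textbook conditions under which an equilibrium exists.

The computational theory of weak GS markets started from the following result of Arrow, Block and Hurwicz [2, 3].

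**Lemma 1** *If $\hat\pi$ is an equilibrium of a continuous weak GS market, then $\hat\pi^TZ(\pi)\ge0$ for every price vector $\pi$.*

Codenotti, Pemmaraju and Varadarajan [10] strengthened this inequality to a separation oracle, and obtained polynomial time algorithms for approximate equilibria under mild assumptions. After finitely many demand queries, Lemma 1 confines the equilibria to a polyhedral cone. However, the lemma uses each answer in isolation, while weak GS also relates the answers to one another. It is natural to ask what the answers imply jointly.

**Definition 2** A *table* is a finite set of pairs $(\pi,\zeta)$ of rational vectors, written in binary, with $\pi\in\mathbf{R}^n_{++}$. A market *fits* the table if $Z(\pi)=\zeta$ for each pair. The table is *consistent* if some weak GS market fits it. A vector $\hat\pi\in\mathbf{R}^n_{++}$ is a *possible equilibrium* of the table if it is an equilibrium of some weak GS market that fits the table.

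The possible equilibria are exactly the prices that an observer of the table cannot exclude. Recognizing them is a special case of testing consistency, since one only has to append the pair $(\hat\pi,0)$.

**Previous Results.** Algorithms that access a weak GS market through its aggregate demand were developed further by Codenotti, McCune and Varadarajan [9] and by Bei, Garg and Hoefer [4]. These papers assume weak GS, and have no need to characterize the data it can produce.

Such characterizations are the subject of revealed preference theory. Afriat [1] showed that a consumer's choices are consistent with utility maximization if and only if a finite linear system is solvable. Brown and Matzkin [6] characterized, by finitely many polynomial inequalities, the data on prices, incomes and total endowments that are consistent with competitive equilibrium. For aggregate excess demand, utility maximization alone imposes nothing on a table beyond homogeneity and Walras' law [11].

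The work closest to our question is that of Chambers, Echenique and Shmaya [7], who give an exact test for gross substitutes in the demand of a consumer for two goods. Some other restrictions on preferences are known to be hard to test; for instance, separability is NP-complete [13]. A discrete relative of our question is whether a partial set function extends to a submodular one, studied by Seshadhri and Vondrák [18] and by Bhaskar and Kumar [5]. We know of no earlier characterization or hardness result for weak GS excess demand on a general number of goods.

### Our Results

Call a number a *$\{2,3\}$-number* if it is a product of integer powers of 2 and 3.

We construct a single table, whose prices are $\{2,3\}$-numbers, for which it is undecidable whether a given vector of $\{2,3\}$-numbers is a possible equilibrium (Theorem 9). In particular, consistency is undecidable for a fixed number of goods and a fixed number of observations. The set of possible equilibria of this table is not semialgebraic (Corollary 12), so no finite family of polynomial inequalities completes Lemma 1 to an exact description.

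The second prime cannot be dropped. When all prices are integer powers of 2, both problems are EXP-complete, and for a fixed number of goods they are solvable in polynomial time (Theorem 11). Since $\mathrm{P}\ne\mathrm{EXP}$, this restricted case has no polynomial time algorithm when the number of goods is part of the input.

All these statements remain true if only regular markets are admitted. They concern exact data, and we have not tried to keep the number of goods small. They do not conflict with the algorithms of [4, 9, 10], which choose their own queries and return one approximate equilibrium.

Section 2 collects two tools. Section 3 contains the main construction, which makes a finite table enforce linear inequalities between unknown functions at a continuum of points. Section 4 derives the results above, and Section 5 lists some open questions.

## 2 Preliminaries

We describe a market by the values $G_j(\pi)=\pi_jZ_j(\pi)$. A function $G$ describes a weak GS market exactly when

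- **(G1)** $G(\lambda\pi)=\lambda G(\pi)$ for $\lambda>0$;
- **(G2)** $\sum_jG_j(\pi)=0$;
- **(G3)** $G_j$ is nondecreasing in $\pi_k$ for each $k\ne j$.

By (G2) and (G3), $G_j$ is nonincreasing in $\pi_j$.

We write $\vee$ and $\wedge$ for coordinatewise maximum and minimum, $\alpha^+$ for $\alpha\vee0$, and $e_j$ for the $j$-th unit vector. For $\rho\ge1$, let $\Delta_\rho=\{\pi:\pi_j\le\rho\pi_k\text{ for all }j,k\}$. The first lemma lets us alter a market away from the observed prices.

**Lemma 3** *Let $G$ be a continuous weak GS market whose excess demand is bounded below. Let $\rho\ge1$ and $\gamma_{jk}\ge0$. Then*
$$G(\pi)+\sum_{j\ne k}\gamma_{jk}\,(\pi_j-\rho\pi_k)^+\,(e_k-e_j)$$
*has the same properties and agrees with $G$ on $\Delta_\rho$. If every $\gamma_{jk}=1$, it is regular.*

**Proof:** Each summand is continuous, satisfies (G1)–(G3), and vanishes on $\Delta_\rho$. It lowers only $Z_j$, and by at most $\gamma_{jk}$. Suppose every $\gamma_{jk}=1$, and let $j$ and $k$ be the dearest and the cheapest good. The new excess demand for $k$ is at least $\pi_j/\pi_k$ minus a constant. □

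A *formula* is a binary tree whose leaves are terms $c\pi_k$, with $c>0$ rational, and whose gates are $\vee$ or $\wedge$. It computes a positive, continuous, nondecreasing function that is homogeneous of degree one. A positive rational multiple of a formula is again a formula.

The *discard* of a gate $\alpha\vee\alpha'$ is the formula $\alpha\wedge\alpha'$, and vice versa. A gate and its discard add up to the sum of the two inputs. By induction, every formula $\ell$ satisfies
$$\ell=(\text{sum of its leaves})-(\text{sum of the discards of its gates}).\tag{1}$$

A *box* is a product of compact intervals of positive reals. Its two *$j$-corners* are the corner where $\pi_j$ is largest and all other prices are smallest, and the opposite corner. The next lemma shows that finitely many observations can force $G_j$ to be a given multiple of a formula on all of $\Delta_\rho$.

**Lemma 4** *Let $\ell$ be a formula with $L$ leaves, and let $\rho\ge1$ be rational.*

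*(a) One can list at most $L2^L$ boxes in $[1/\rho,\rho]^n$ such that $\ell$ is constant on each, and every vector in $\Delta_\rho$ is a multiple of a point in one of them. Each endpoint is $\rho$, $1/\rho$, or a ratio of leaf coefficients.*

*(b) Let $\ell$ be constant on a box $Q$, let $G$ be a weak GS market, and let $\theta\in\mathbf{R}$. If $G_j=\theta\ell$ at the two $j$-corners of $Q$, then $G_j=\theta\ell$ at all positive multiples of points of $Q$.*

**Proof:** (a) Read $\vee,\wedge$ as OR, AND. Call a set of leaves *true* if setting exactly these leaves to true makes the formula true. Take a leaf $\lambda=c\pi_k$ and a set $A$ of other leaves such that $A\cup\{\lambda\}$ is true and $A$ is not. Consider the points of $[1/\rho,\rho]^n$ at which $\pi_k=1$, the leaves in $A$ are at least $c$, and the other leaves are at most $c$. If this set is nonempty it is a box, and we list it.

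On this box $\ell\ge c$, because $A\cup\{\lambda\}$ is true. Also $\ell\le c$, because every leaf exceeding $c$ belongs to $A$. Given $\pi\in\Delta_\rho$, sort the leaves by decreasing value, and let $A\cup\{\lambda\}$ be the shortest true prefix, with $\lambda=c\pi_k$ last. Then $\pi/\pi_k$ lies in the corresponding box.

(b) The minimum and maximum of $G_j$ on $Q$ are attained at the $j$-corners. So $G_j=\theta\ell$ on $Q$, and (G1) does the rest. □

## 3 Encoding Functional Inequalities in a Table

The idea is to store unknown functions in the demand for certain *signal goods*. The arguments of these functions are the prices of other goods. Lemma 4 fixes the demand for all goods other than the signal goods, so Walras' law becomes a linear equation among the unknown functions.

We need many equations, so we give each one a *control good*. When its price is high, the signal goods outside the equation reach levels that are bounded below by an observation. By weak GS, those inside the equation cannot have fallen. Walras' law then bounds their sum. This way of summing over a set of goods goes back to the proof of Lemma 1. The main work is the converse: every sufficiently small Lipschitz solution of the equations must come from a market that satisfies weak GS at *all* prices.

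**Definition 5** A *register system* consists of the following.

- *Registers* $x=(x_1,\dots,x_d)$, and a power of two $K\ge2$. We put $x_0=1$ and $X=[1/K,K]^d$.
- Unknown real functions $f_1,\dots,f_N$ of $x$.
- Sets $M_j\subseteq\{1,\dots,d\}$, with $M_1=\emptyset$. The function $f_j$ must be nondecreasing in $x_i$ for each $i\in M_j$.
- *Equations* $v=1,\dots,m$. Equation $v$ has a set $S_v\subseteq\{1,\dots,N\}$ and a *guard*, and requires $\sum_{j\in S_v}f_j(x)=0$ whenever $x$ satisfies the guard. A guard is a possibly empty set of relations $x_k=cx_i$, on disjoint pairs $\{i,k\}\subseteq\{0,\dots,d\}$, with rational constants $c\in[1/K,K]$.

A *local solution* consists of continuous functions on $X$ that meet these requirements. A *global solution* consists of functions that meet them on all of $\mathbf{R}^d_{++}$. The *norm* of a family of functions is the least $C\in[0,\infty]$ such that each member $f$ satisfies
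$$|f(x)|\le C,\qquad|f(x)-f(x')|\le C\sum_i|\ln(x_i/x'_i)|.$$

**Lemma 6** *Given a register system and a rational $\beta>0$, one can compute a table $T$, a rational $\mu\in(0,1]$ independent of $\beta$, and an affine map $x^*\mapsto\hat\pi(x^*)$ from $X$ to price vectors. They have the following properties, where $\eta=\sum_{i=1}^dx_i^*-\beta$.*

*(a) If $\hat\pi(x^*)$ is a possible equilibrium of $T$, there is a local solution with $f_1(x^*)\le-\eta$.*

*(b) If there is a global solution of norm at most $\mu$ with $f_1(x^*)=-\eta$, then $\hat\pi(x^*)$ is an equilibrium of a regular market that fits $T$.*

*Apart from the entries $x_i^*$ of $\hat\pi(x^*)$, all prices in $T$ and $\hat\pi(x^*)$ lie in $[K^{-16},K^{32}]$ and are products of integer powers of 2 and of the guard constants. If the number of equations is bounded, the computation takes polynomial time.*

**Proof:** We first enlarge the system. Add one unknown, with empty $M_j$, and the unguarded equation saying that all unknowns sum to zero. Then, for each equation, add the equation with the complementary set and the same guard. A solution of the old system extends uniquely to the new one. From now on $N$ and $m\ge2$ refer to the new system.

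Put $\mu=1/(N(K^4+d+7))$. A solution of the old system of norm at most $\mu$ extends to one of norm at most $1/(K^4+d+7)$. We call a global solution with the latter bound *small*.

Guards are homogeneous, so they also make sense for vectors $y=(y_0,\dots,y_d)$. For each $v$, define $a^v\in[1/K,K]^{d+1}$ by putting $a^v_k=c$ for each relation $x_k=cx_i$ of guard $v$, and setting all other entries to 1. Then $a^v$ satisfies guard $v$.

*Step 1: the points at which the unknowns are evaluated.* The market has *register goods* with prices $r_0,\dots,r_d$, *control goods* with prices $t_1,\dots,t_m$, two *switch goods* with prices $s=(s_1,s_2)$, and signal goods $1,\dots,N$. The price of signal good 1 is denoted by $q$. Further goods are added in Step 2.

For $0\le i\le d$, define the formulas
$$u_i=\big((r_i\vee r_0/K)\wedge Kr_0\big)\ \vee\ \bigvee_{v<v'}K(t_v\wedge t_{v'}).$$
Let $P^v_i=u_i\vee(a^v_i/a^v_k)u_k$ if guard $v$ pairs $i$ with $k$, and $P^v_i=u_i$ if it does not involve $i$. The vector $P^v$ satisfies guard $v$, and equals $u$ if $u$ already does. We have
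$$u_0/K\le u_i\le Ku_0,\qquad u\le P^v\le K^2u_0\,a^v.\tag{2}$$
For each signal good $j$, define the vector of formulas
$$Y^j=u\ \vee\ \bigvee_v\big(P^v\wedge t_va^v\big)\ \vee\bigvee_{v:\,j\notin S_v}K^{-4}t_va^v.$$

**Claim 1:** *Let $t_v$ be a largest control price. If $t_v\le K^2u_0$, all the $Y^j$ are equal. Otherwise*
$$Y^j=P^v\ \ (j\in S_v),\qquad Y^j=P^v\vee K^{-4}t_va^v\ \ (j\notin S_v),$$
*and both vectors satisfy guard $v$. In either case, any two entries of $Y^j$ have ratio at most $K^4$.*

For $v'\ne v$ we have $t_{v'}a^{v'}_i\le K(t_v\wedge t_{v'})\le u_i$, so the terms of $Y^j$ indexed by $v'$ can be dropped. If $t_v\le K^2u_0$, then $K^{-4}t_va^v_i\le u_0/K\le u_i$. Hence $Y^j=u\vee(P^v\wedge t_va^v)$ for all $j$. Otherwise (2) gives $u\le P^v\le t_va^v$, and the stated values follow. The set of vectors satisfying a guard is closed under $\vee$ and positive scaling.

Finally, a vector between $u$ and $P^v$ has entries in $[u_0/K,K^3u_0]$, so it obeys the ratio bound. The vector $a^v$ obeys it too, and the bound is preserved by $\vee$. This proves the claim.

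*Step 2: the market of a small solution.* Let $f$ be a small solution. Put $\chi(\lambda)=(1-2|\lambda-1|)^+$, and let $\kappa$ clip each coordinate of a vector to $[K^{-4},K^4]$. Define
$$B_j(y,s)=\sum_{i\in\{0,\dots,d\}\setminus M_j}y_i+\Big(s_1\vee\frac{y_0}2\Big)+\Big(s_2\vee\frac{y_0}2\Big),$$
$$\sigma_j(y,s)=y_0\;\chi\Big(\frac{s_1}{y_0}\Big)\,\chi\Big(\frac{s_2}{y_0}\Big)\;f_j\Big(\kappa\Big(\frac{y_1}{y_0},\dots,\frac{y_d}{y_0}\Big)\Big).$$

**Claim 2:** *The function $B_j+\sigma_j$ is nonnegative and nondecreasing in each argument.*

This is a comparison of slopes, which we give in the Appendix.

By Claim 1, the clipping has no effect at $y=Y^j$. Moreover, either all unknowns are evaluated at one point, or those in $S_v$ and those outside $S_v$ are evaluated at two points that satisfy guard $v$. In both cases the equations give
$$\sum_j\sigma_j(Y^j,s)=0\quad\text{at every price vector.}\tag{3}$$

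The function $\sum_jB_j(Y^j,s)$ is a sum of formulas. By (1), it equals $\sum_kC_k\pi_k$ minus a sum of discards, where $k$ ranges over the register, control and switch goods, and $C_k>0$. Introduce an *auxiliary good* for each of these discards, and one more. Define the market $G^f$ as follows.

| Good | Value of $G^f$ |
|---|---|
| signal good 1 | $B_1(Y^1,s)+\sigma_1(Y^1,s)-(\beta+3)q$ |
| signal good $j\ge2$ | $B_j(Y^j,s)+\sigma_j(Y^j,s)$ |
| register, control or switch good $k$ | $-C_k\pi_k$ |
| auxiliary good of a discard | that discard |
| last auxiliary good | $(\beta+3)q$ |

Condition (G1) is clear, (G2) follows from (1) and (3), and (G3) follows from Claim 2. The market is continuous, and its excess demand is bounded below.

Let $G^0$ be the market of the zero solution. Call the goods other than the signal goods *rigid*. For a rigid good $k$ we have $G^f_k=G^0_k=\theta_k\ell_k$, where $\theta_k$ is a constant and $\ell_k$ is a discard or a single price. Each $\ell_k$ involves at most one of the two switch prices.

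Call a price vector *silent* if $\chi(s_1/Y^j_0)\chi(s_2/Y^j_0)=0$ for every $j$. At such prices $G^f=G^0$ for every small solution $f$.

*Step 3: the table.* For $x\in X$, let $\pi^0(x)$ be the price vector with $r=(1,x)$, all control prices $K^{-2}$, and all other prices 1. At this vector every $Y^j$ equals $(1,x)$.

Let $\pi^v(x)$ be obtained from $\pi^0(x)$ by raising $t_v$ to $K^6$. Here $u=(1,x)$ still holds, and Claim 1 and (2) give
$$Y^j=K^2a^v\ \text{ for }j\notin S_v,\qquad Y^j=(1,x)\ \text{ for }j\in S_v\text{ if }x\text{ satisfies guard }v.\tag{4}$$
All these vectors lie in $\Delta_\rho$, where $\rho=K^8$.

The table $T$ records the excess demand of $G^0$ at the following prices.

1. For each rigid good $k$, take the boxes that Lemma 4(a) gives for $\ell_k$ and $\rho$. In each box, choose a switch that does not occur in $\ell_k$ and widen its interval to $[\rho^{-2},\rho^2]$. The formula stays constant on the box. Record the two $k$-corners.
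2. For each $v$, record the vector $\bar\pi^v$ obtained from $\pi^v(1/K,\dots,1/K)$ by lowering both switch prices to $1/2$.

All recorded vectors are silent. For the first kind, $1/\rho\le Y^j_0\le K\rho$, while one switch price is $\rho^{-2}$ or $\rho^2$. For the second kind, $Y^j_0\ge1$ and $s_1=1/2$. All of them lie in $\Delta_{\rho^3}$.

Let $U$ consist of the auxiliary goods and the signal goods $2,\dots,N$. Let $\hat\pi(x^*)$ be obtained from $\pi^0(x^*)$ by raising the prices of the goods in $U$ to $\rho^4$.

The assertion about the form of the prices follows from Lemma 4(a). The sum $\sum_jB_j(Y^j,s)$ has at most $N(d+3)$ formulas, each with $O(m^3)$ leaves. So the construction takes polynomial time when $m$ is bounded.

*Step 4: proof of (b).* The market $G^f$ fits $T$, since the recorded prices are silent. The prices of the goods in $U$ do not occur in $G^f$. Hence, at $\hat\pi=\hat\pi(x^*)$, signal good 1 has
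$$G^f_1(\hat\pi)=\Big(3+\sum_{i=1}^dx_i^*\Big)+f_1(x^*)-(\beta+3)=0.$$
The values $G^f_j(\hat\pi)$ are nonnegative on $U$, and negative on the set $V$ of register, control and switch goods. The two totals have the same absolute value $W>0$.

For $j\in U$ and $k\in V$ we have $\hat\pi_j>\rho^3\hat\pi_k$. We can therefore choose $\gamma_{jk}\ge0$ with
$$\gamma_{jk}(\hat\pi_j-\rho^3\hat\pi_k)=G^f_j(\hat\pi)\,|G^f_k(\hat\pi)|/W.$$
Set the other $\gamma_{jk}$ to zero, and apply Lemma 3 with parameter $\rho^3$. The resulting market fits $T$ and vanishes at $\hat\pi$. A second application, with parameter $\rho^5$ and unit weights, makes it regular without changing it at the recorded prices or at $\hat\pi$.

*Step 5: proof of (a).* Let $G$ be any weak GS market that fits $T$ and vanishes at $\hat\pi(x^*)$. By Lemma 4, $G_k=G^0_k$ on $\Delta_\rho$ for every rigid good $k$. For each signal good $j$ and $x\in X$, put
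$$f_j(x)=G_j(\pi^0(x))-G^0_j(\pi^0(x)).$$
By (G2), $\sum_jf_j=0$. The functions $G^0_j(\pi^0(x))$ are affine in $x$. The functions $G_j(\pi^0(x))$ are nondecreasing and have an affine sum, so they are Lipschitz. Thus each $f_j$ is continuous. For $i\in M_j$, the function $G^0_j(\pi^0(x))$ does not depend on $x_i$, so $f_j$ is nondecreasing in $x_i$.

Now let $x\in X$ satisfy guard $v$, and put $\delta=G(\pi^v(x))-G^0(\pi^v(x))$. The entries of $\delta$ sum to zero and vanish on the rigid goods. For a signal good $j\notin S_v$, weak GS gives
$$G_j(\pi^v(x))\ \ge\ G_j(\bar\pi^v)=G^0_j(\bar\pi^v)=G^0_j(\pi^v(x)).$$
The last equality holds by (4) and because $K^2a^v_0/2\ge1$. So $\delta_j\ge0$.

For $j\in S_v$, weak GS gives $G_j(\pi^v(x))\ge G_j(\pi^0(x))$, and (4) gives $G^0_j(\pi^v(x))=G^0_j(\pi^0(x))$. So $\delta_j\ge f_j(x)$. Summing, we obtain $\sum_{j\in S_v}f_j(x)\le0$. The complementary equation gives the reverse inequality. Hence $f$ is a local solution.

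Finally, $\pi^0(x^*)\le\hat\pi(x^*)$, and the two vectors have the same $q$. Therefore
$$\eta+f_1(x^*)=G_1(\pi^0(x^*))\le G_1(\hat\pi(x^*))=0.\qquad\square$$

We next pass to a more convenient language, in which values of the unknowns at different points can be compared.

**Definition 7** A *shift* of $\mathbf{R}^D_{++}$ is a map that permutes the coordinates and multiplies each by a rational constant in $[1/16,16]$. A *shift system* has finitely many unknown functions $g_1,g_2,\dots$ of $D$ variables and finitely many *rules*. A rule requires
$$\sum_lc_l\,g_{j_l}(\theta_lx)\ge0$$
for all $x$ that meet its *conditions*. Here the $c_l$ are integers and the $\theta_l$ are shifts. The conditions are finitely many jointly satisfiable inequalities $x_i\le c$ or $x_i\ge c$, with rational $c\in[1/16,16]$.

A *global solution* satisfies the rules on $\mathbf{R}^D_{++}$. A *local solution* consists of continuous functions on $[1/256,256]^D$ that satisfy the rules for $x\in[1/16,16]^D$.

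Equalities, in rules or in conditions, are written as two inequalities. A positive multiple of a solution is a solution.

**Lemma 8** *Given a shift system and a rational $\beta>0$, one can compute a table $T$, a rational $\nu\in(0,1]$ independent of $\beta$, and an affine map $(w,z)\mapsto\hat\pi(w,z)$ on $[1/16,16]^D\times[1/16,16]$. They have the following properties, where $\eta=\sum_iw_i+D+z-\beta$.*

*(a) If $\hat\pi(w,z)$ is a possible equilibrium of $T$, there is a local solution with $g_1(w)\ge\eta$.*

*(b) If there is a global solution of norm at most $\nu$ with $g_1(w)=\eta$, then $\hat\pi(w,z)$ is an equilibrium of a regular market that fits $T$.*

*Apart from the entries $w_i$ and $z$, all prices lie in $[2^{-128},2^{256}]$ and are products of integer powers of 2 and of the constants in the shifts and conditions. The computation takes polynomial time if the coefficients $c_l$ and the numbers of unknowns, rules, terms and conditions are bounded.*

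**Proof:** We build a register system with $K=256$ and $2D+1$ registers $(x,x',z)$.

Equations $f+\bar f=0$ and $\bar f+f'=0$ supply negatives and copies of an unknown $f$. We may therefore write guarded linear equations with integer coefficients. We may also require $f$ to be nonincreasing in a register, by requiring $\bar f$ to be nondecreasing. Imposing both directions makes $f$ independent of that register. We introduce the following unknowns.

- For each $g_j$, an unknown $F_j$ that depends only on $x'$.
- For each term $g_j(\theta x)$ in a rule, and for the term $g_1(x)$, an unknown $F_{j,\theta}$ that depends only on $x$. We require $F_{j,\theta}=F_j$ under the guard $x'=\theta x$.
- For each condition $x_i\le c$ (resp. $x_i\ge c$) of each rule, an unknown $E$ that is nondecreasing (resp. nonincreasing) in $x_i$. We require $E=0$ under the guard $x_i=c$.
- For each rule, an unknown $H$ that is nondecreasing in $z$. Write $\Lambda=\sum_lc_lF_{j_l,\theta_l}$. We require $H=0$ under the guard $z=1$, and $H=\Lambda+\sum E$ under the guard $z=2$. The last sum is over the conditions of the rule.
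- The distinguished unknown $f_1$, with $f_1=-F_{1,\mathrm{id}}$.

Apply Lemma 6 with $x^*=(w,\mathbf 1,z)$.

For (a), take the local solution given by Lemma 6, and let $g_j(x')$ be the value of $F_j$. Then $F_{j,\theta}=g_j(\theta x)$ for $x\in[1/16,16]^D$. If such an $x$ meets the conditions of a rule, each of the rule's unknowns $E$ is at most 0. Hence
$$\Lambda\ge H|_{z=2}\ge H|_{z=1}=0.$$
Also $g_1(w)=-f_1(x^*)\ge\eta$.

For (b), take a global solution $g$ of norm $\|g\|$, and set $F_j=g_j(x')$ and $F_{j,\theta}=g_j(\theta x)$. For a given rule, $\Lambda$ has norm at most $C=\|g\|\sum_l|c_l|$. Set
$$E=C\cdot\big(1\wedge(\ln(x_i/c))^+\big)\ \text{ for a condition }x_i\le c,$$
and use $c/x_i$ in place of $x_i/c$ for a condition $x_i\ge c$.

We claim that $\Lambda+\sum E\ge0$ everywhere. If some $E$ equals $C$, this follows from $|\Lambda|\le C$. Otherwise, move each coordinate of $x$ to the nearest value that meets the conditions. This changes $\Lambda$ by at most $\sum E$ and makes it nonnegative.

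So we may take $H=\psi(z)(\Lambda+\sum E)$, where $\psi(z)=1\wedge(z-1)^+$. This is a global solution of the register system. Its norm is at most $C'\|g\|$, for an integer $C'\ge1$ computed from the coefficients and the numbers of conditions. Put $\nu=\mu/C'$. □

## 4 Computational Implications of the Encoding Lemmas

We first simulate counter machines. A *two-counter machine* is a deterministic finite program with two counters holding nonnegative integers. Each nonhalting state has one of two instructions: increment a counter and go to a given state; or test a counter, go to one state if it is zero, and otherwise decrement it and go to another. Minsky [17] showed that there is a fixed such machine for which halting from the counter values $(b,0)$, with $b$ as input, is undecidable.

We represent a counter value $b$ by a register whose binary logarithm is about $2^{-b}$. Geometric encodings of this kind are standard for hybrid automata [14], and Miller [16] showed that incommensurable constants make reachability undecidable for timed automata. Here the incommensurability of $\ln2$ and $\ln3$ lets shifts express the squaring of a register.

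**Theorem 9** *There is a table $T$, all of whose prices are $\{2,3\}$-numbers, for which it is undecidable whether a given vector of $\{2,3\}$-numbers is a possible equilibrium. The set of such vectors that are possible equilibria is not even recursively enumerable. The same holds if only regular markets are admitted.*

**Proof:** Fix Minsky's machine. We build a shift system with $D=3$. For each state $p$ it has unknowns $g_p$, $h_{p,1}$ and $h_{p,2}$. The initial state is numbered 1. We describe the rules for the first counter. Those for the second are obtained by exchanging the roles of the first two coordinates and using $h_{p,2}$.

For each state $p$ we require
$$h_{p,1}(\lambda^2x_1,\,x_2,\,x_3/\lambda)=h_{p,1}(x)\quad\text{for }\lambda=2,3.\tag{5}$$
All the remaining rules carry the condition $x_3=1$.

- For each state $p$: $\ h_{p,1}(x)=g_p(x)$.
- If $p$ increments the counter and goes to $p'$: $\ 2g_{p'}(x)\ge h_{p,1}(x_3,x_2,x_1)$.
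- If $p$ tests the counter and goes to $p'$ on zero: $\ 2g_{p'}(x)\ge g_p(x)$ when $x_1\ge2$.
- If $p$ tests the counter and goes to $p''$ after a decrement: $\ 2h_{p'',1}(x_3,x_2,x_1)\ge g_p(x)$ when $x_1\le3/2$.
- If $p$ is a halting state: $\ -g_p(x)\ge0$.

Let $T$ and $\nu$ be given by Lemma 8 with $\beta=10$. They do not depend on the input $b$.

The $\{2,3\}$-numbers are dense in the positive reals. Given $b$, we can therefore find by enumeration $\{2,3\}$-numbers $w_1$ and $z$ with
$$2^8\le w_1^{\,2^{b+3}}\le2^9,\qquad0<w_1+z-4\le\nu\,2^{-b-5}.$$
Then $\log_2w_1=\alpha2^{-b}$ with $1\le\alpha\le9/8$, and $1<z<4$. Put $w=(w_1,2,1)$, so that $\eta=w_1+z-4$. We show that $\hat\pi(w,z)$ is a possible equilibrium exactly when the machine does not halt on $b$. Let $(p(\tau),b_1(\tau),b_2(\tau))$ be its configuration at time $\tau$.

*Suppose that the machine halts.* By Lemma 8(a), it suffices to show that no local solution has $g_1(w)>0$. We first show that every local solution satisfies
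$$h_{p,1}(1,x_2,x_1)=g_p(x_1^2,x_2,1)\quad\text{for }x_1,x_2\in[1,3].\tag{6}$$
Put $\omega(\lambda)=h_{p,1}(\lambda^2,x_2,x_1/\lambda)$ for $\lambda\in[1,6]$. By (5), $\omega(2\lambda)=\omega(\lambda)$ on $[1,3]$ and $\omega(3\lambda)=\omega(\lambda)$ on $[1,2]$. So $\omega$ is invariant under the map of $[1,6)$ that sends $\lambda$ to $2\lambda$ if $\lambda<3$, and to $\lambda/3$ otherwise. In logarithmic coordinates this map is the rotation by $\ln2$ of a circle of length $\ln6$, and its orbits are dense. Since $\omega$ is continuous, it is constant. The equality $\omega(1)=\omega(x_1)$, together with $h_{p,1}=g_p$ at $x_3=1$, gives (6).

Define points $x(\tau)$ by
$$\log_2x_1(\tau)=\alpha2^{-b_1(\tau)},\qquad\log_2x_2(\tau)=2^{-b_2(\tau)},\qquad x_3(\tau)=1.$$
They lie in $[1,3]^3$, and $x(0)=w$. A register is at least 2 if its counter is zero, and at most $2^{9/16}<3/2$ otherwise. An increment takes the square root of the register, and a decrement squares it.

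Apply the rule for step $\tau$ at $x(\tau+1)$ if the step is an increment, and at $x(\tau)$ otherwise. With (6) this gives
$$2\,g_{p(\tau+1)}(x(\tau+1))\ \ge\ g_{p(\tau)}(x(\tau)).$$
At the halting time the value is at most 0. Hence $g_1(w)\le0$.

*Suppose that the machine does not halt.* Put $\phi(\lambda)=(1-4|\lambda-1|)^+$ and $\xi_i=\log_2x_i$. With the convention $\sup\emptyset=0$, define
$$g_p(x)=\sup_{\tau:\,p(\tau)=p}\ 2^{-\tau}\,\phi\big(2^{b_1(\tau)}\xi_1\big)\,\phi\big(2^{b_2(\tau)}\xi_2\big),$$
$$h_{p,1}(x)=g_p(x_1x_3^2,x_2,1),\qquad h_{p,2}(x)=g_p(x_1,x_2x_3^2,1).$$
Then (5) holds, $h_{p,i}=g_p$ at $x_3=1$, and (6) holds for all $x_1,x_2$. For halting states, $g_p=0$.

For each instruction we compare the term of time $\tau$ in $g_p$ with the term of time $\tau+1$.

- For an increment, the former at $(x_1^2,x_2)$ is twice the latter at $(x_1,x_2)$.
- If $x_1\ge2$, then $\xi_1\ge1$, so the former vanishes unless $b_1(\tau)=0$. In that case the next state is $p'$, and the former is twice the latter at the same point.
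- If $x_1\le3/2$, then $\xi_1<3/4$, so the former vanishes unless $b_1(\tau)\ge1$. In that case the next state is $p''$, and the former at $(x_1,x_2)$ is twice the latter at $(x_1^2,x_2)$.

Taking suprema shows that we have a global solution.

Since $b_i(\tau)\le b+\tau$, each term is $2^{b+2}$-Lipschitz in each $\xi_i$. The solution therefore has norm at most $2\cdot2^{b+2}/\ln2\le2^{b+4}$. Also $g_1(w)\ge\phi(\alpha)\ge1/2$. Multiplying the solution by $\eta/g_1(w)\le2\eta$ gives $g_1(w)=\eta$ and norm at most $\nu$. By Lemma 8(b), $\hat\pi(w,z)$ is an equilibrium of a regular market that fits $T$.

The set of inputs on which the machine does not halt is not recursively enumerable, and the theorem follows. □

We now turn to tables whose prices are integer powers of 2. Let $\mathcal P$ be the set of all price vectors of this form. For an integer $L\ge1$, let
$$\mathcal P_L=\{\pi\in\mathcal P:2^{-L}\le\pi_j/\pi_1\le2^L\text{ for all }j\}.$$
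The next lemma shows that it is enough to check the axioms on this grid. Its interpolation step is a multiplicative version of the Lovász extension [15].

**Lemma 10** *Let $G:\mathcal P_L\to\mathbf{R}^n$ satisfy $G(2\pi)=2G(\pi)$, $\sum_jG_j(\pi)=0$, and $G_j(\pi)\le G_j(\pi')$ whenever $\pi\le\pi'$ and $\pi_j=\pi'_j$. Then $G$ extends to a regular market.*

**Proof:** The set $\mathcal P_L$ is finite up to scaling, so $|G_j(\pi)|\le C\pi_j$ for some $C$. Put $A_j(\pi)=G_j(\pi)+3C\pi_j\ge0$. This function is nondecreasing on $\mathcal P_L$. To see this, let $\pi\le\pi'$. If $\pi_j=\pi'_j$, use the hypothesis. Otherwise $\pi'_j\ge2\pi_j$, and
$$A_j(\pi)\le4C\pi_j\le2C\pi'_j\le A_j(\pi').$$

For $\pi\in\mathcal P$, let $\pi^\circ\in\mathcal P_L$ be obtained by clipping each price to $[2^{-L}\pi_1,2^L\pi_1]$. Define
$$G^*_j(\pi)=A_j(\pi^\circ)-3C\pi_j\quad(j\ne1),\qquad G^*_1(\pi)=G_1(\pi^\circ)+3C\sum_{j\ne1}(\pi_j-\pi^\circ_j).$$
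The map $\pi\mapsto\pi^\circ$ is nondecreasing, and for fixed $\pi_1$ so is $\pi_j-\pi^\circ_j$. Hence $G^*$ extends $G$ and satisfies the three hypotheses on all of $\mathcal P$. Each ratio $G^*_j(\pi)/\pi_j$ is bounded below.

Let $\lfloor\pi\rfloor$ denote the result of rounding each price down to a power of 2, and put
$$\tilde G(\pi)=2\int_1^2G^*(\lfloor\lambda\pi\rfloor)\,\frac{d\lambda}{\lambda^2}.$$
This agrees with $G^*$ on $\mathcal P$. It inherits (G2), (G3) and a lower bound on the excess demand, and it is continuous by dominated convergence. The expression $G^*(\lfloor\lambda\pi\rfloor)\,d\lambda/\lambda^2$ is invariant under $\lambda\mapsto2\lambda$, so its integral is the same over every interval $[c,2c]$. A change of variable then gives $\tilde G(c\pi)=c\,\tilde G(\pi)$. Finally, apply Lemma 3 with $\rho=4^L$ and unit weights. □

For the lower bound we use the theorem of Chandra, Kozen and Stockmeyer [8] that alternating polynomial space equals EXP. We replace Boolean gates by linear inequalities, as in the P-hardness of linear programming [12].

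**Theorem 11** *Suppose that all prices in the input are integer powers of 2. Then deciding whether a table is consistent, and deciding whether a vector is a possible equilibrium of a table, are EXP-complete. Hardness holds even when the prices come from a fixed finite set. For a fixed number of goods, both problems are solvable in polynomial time. The answers do not change if only regular markets are admitted.*

**Proof:** The prices in the input lie in $\mathcal P_L$ for some $L$ linear in the input size. By Lemma 10, a table is consistent exactly when some function on $\mathcal P_L$ fits it and satisfies the hypotheses of that lemma. In that case a regular market fits it. Up to scaling, $\mathcal P_L$ has $(2L+1)^{n-1}$ points, so this is a linear program with $(2L+1)^{O(n)}$ variables and constraints, in addition to those from the table. This proves the upper bounds.

For hardness, fix a language in EXP and an alternating polynomial space machine that accepts its complement. We may assume that the machine works on a circular tape of $D$ cells over the alphabet $\{1,2\}$, where $D$ and the initial tape $w$ are computed from the input in polynomial time. We may also assume that each nonhalting state has two moves for each symbol read. Number the initial state 1.

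List the cells starting from the head. Each move then acts on the tape as a shift, which multiplies $x_1$ by $1/2$, $1$ or $2$ and rotates the coordinates.

Take one unknown $g_p$ for each state. For accepting states, require $-g_p\ge0$. Rejecting states get no rule. If state $p$ on symbol $c$ has the moves $(p',\theta')$ and $(p'',\theta'')$, require under the condition $x_1=c$ that
$$g_p(x)\le g_{p'}(\theta'x)\ \text{ and }\ g_p(x)\le g_{p''}(\theta''x)\qquad\text{if $p$ is existential},$$
$$g_p(x)\le g_{p'}(\theta'x)+g_{p''}(\theta''x)\qquad\text{if $p$ is universal}.$$

Apply Lemma 8 with $z=1$, choosing $\beta$ so that $\eta=\nu/2$. The machine is fixed, so this takes polynomial time. All prices are powers of 2 in $[2^{-128},2^{256}]$.

By induction on the definition of acceptance, every local solution has $g_p(x)\le0$ at every accepting configuration $(p,x)$. So if the machine accepts, $\hat\pi(w,1)$ is not a possible equilibrium.

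Suppose that it does not accept. On $\{1,2\}^D$, let $g_p(x)$ be 0 if $(p,x)$ is accepting and 1 otherwise. This satisfies the rules at these points, and $g_1(w)=1$. For general $x$, let $g_p(x)$ be the expectation of $g_p(\tilde x)$, where the $\tilde x_i\in\{1,2\}$ are independent and $\tilde x_i=2$ with probability $1\wedge(x_i-1)^+$.

If $x_1=c$ and $\theta$ is a move on symbol $c$, then the rounding of $\theta x$ has the same distribution as $\theta\tilde x$. So the rules hold everywhere, by taking expectations. The norm is at most 2. Multiplying the solution by $\nu/2$ and applying Lemma 8(b) shows that $\hat\pi(w,1)$ is a possible equilibrium. Appending the pair $(\hat\pi(w,1),0)$ to the table gives the hardness of consistency. □

### Consequences for revealed preference tests

The tests of [1] and [6] turn the data into finitely many polynomial conditions whose solvability is equivalent to consistency. Solvability of such conditions over the reals is decidable [19]. By Theorem 9, no algorithm produces a test of this kind for weak GS.

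There is also an obstruction that does not involve computation. A set is *semialgebraic* if it is a finite Boolean combination of sets defined by polynomial inequalities with real coefficients.

**Corollary 12** *The set of possible equilibria of the table in Theorem 9 is not semialgebraic, whether or not markets are required to be regular.*

**Proof:** Consider the set of $w_1\in[1,3]$ such that $\hat\pi((w_1,2,1),z)$ is a possible equilibrium for some $z\in(4-w_1,16]$. If the corollary failed, this set would be a projection of a semialgebraic set, and hence a finite union of intervals [19].

The proof of Theorem 9 assigns a number $w_1$ to each input $b$, and these numbers decrease strictly with $b$. It shows that $w_1$ belongs to the set exactly when the machine does not halt on $b$. Both outcomes occur infinitely often, since halting is undecidable. So the set is not a finite union of intervals. □

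**Remark:** The hardness results also apply to economies of utility maximizing traders, in the following sense. Debreu [11] showed that, on any cone $\Delta_\rho$, every continuous market is the aggregate of $n$ traders with continuous, monotone, strictly convex preferences. Step 5 of Lemma 6 uses weak GS only inside $\Delta_{K^{40}}$, and $K=256$ in both reductions. Undecidability and EXP-hardness therefore persist if we ask for such an economy whose aggregate excess demand satisfies weak GS on this fixed cone.

## 5 Open Questions

Our tables contain many exact ties, which Lemma 4 needs. The proofs therefore do not cover strict gross substitutability, or observations with a prescribed error. They also do not cover the requirement that each trader's utility function satisfy weak GS. The complexity of these three variants remains open.

It would also be interesting to know the least number of goods for which consistency is undecidable. With two goods, it amounts to checking Walras' law and that $Z_1$ is a nondecreasing function of $\pi_2/\pi_1$.

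## References

[1] S. N. Afriat, The Construction of Utility Functions from Expenditure Data, International Economic Review 8, 67–77 (1967).

[2] K. J. Arrow, H. D. Block, and L. Hurwicz, On the Stability of the Competitive Equilibrium, II, Econometrica 27, 82–109 (1959).

[3] K. J. Arrow and L. Hurwicz, Competitive Stability under Weak Gross Substitutability: The "Euclidean Distance" Approach, International Economic Review 1, 38–49 (1960).

[4] X. Bei, J. Garg, and M. Hoefer, Ascending-Price Algorithms for Unknown Markets, arXiv:1507.04925 (2015).

[5] U. Bhaskar and G. Kumar, Partial Function Extension with Applications to Learning and Property Testing, arXiv:1812.05821 (2018).

[6] D. J. Brown and R. L. Matzkin, Testable Restrictions on the Equilibrium Manifold, Econometrica 64, 1249–1262 (1996).

[7] C. P. Chambers, F. Echenique, and E. Shmaya, Testable Implications of Gross Substitutes in Demand for Two Goods, American Economic Journal: Microeconomics 3(1), 129–136 (2011).

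[8] A. K. Chandra, D. C. Kozen, and L. J. Stockmeyer, Alternation, Journal of the ACM 28, 114–133 (1981).

[9] B. Codenotti, B. McCune, and K. Varadarajan, Market Equilibrium via the Excess Demand Function, STOC 2005.

[10] B. Codenotti, S. Pemmaraju, and K. Varadarajan, On the Polynomial Time Computation of Equilibria for Certain Exchange Economies, SODA 2005.

[11] G. Debreu, Excess Demand Functions, Journal of Mathematical Economics 1, 15–21 (1974).

[12] D. Dobkin, R. J. Lipton, and S. Reiss, Linear Programming is Log-Space Hard for P, Information Processing Letters 8, 96–97 (1979).

[13] F. Echenique, Testing for Separability is Hard, arXiv:1401.4499 (2014).

[14] T. A. Henzinger, P. W. Kopke, A. Puri, and P. Varaiya, What's Decidable about Hybrid Automata?, Journal of Computer and System Sciences 57, 94–124 (1998).

[15] L. Lovász, Submodular Functions and Convexity, in Mathematical Programming: The State of the Art, Springer, 235–257 (1983).

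[16] J. S. Miller, Decidability and Complexity Results for Timed Automata and Semi-linear Hybrid Automata, HSCC 2000.

[17] M. Minsky, Computation: Finite and Infinite Machines, Prentice-Hall (1967).

[18] C. Seshadhri and J. Vondrák, Is Submodularity Testable?, arXiv:1008.0831 (2010).

[19] A. Tarski, A Decision Method for Elementary Algebra and Geometry, University of California Press (1951).

## Appendix

**Claim 2 from the proof of Lemma 6**

*If $f$ is a small solution, then $B_j+\sigma_j$ is nonnegative and nondecreasing in each argument.*

**Proof:** Let $\varepsilon=1/(K^4+d+7)$, which bounds the norm of $f$. We have $B_j\ge y_0$ and $|\sigma_j|\le\varepsilon y_0$, so the sum is nonnegative. Both functions are locally Lipschitz. It therefore suffices to vary one argument and compare slopes almost everywhere.

*The argument $y_i$, $i\in M_j$.* Both $f_j$ and the clipping are nondecreasing in this coordinate, and the other factors of $\sigma_j$ are nonnegative. So $\sigma_j$ is nondecreasing, and $B_j$ is constant.

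*The argument $y_i$, $i\notin M_j$, $i\ge1$.* The slope of $B_j$ is 1. The slope of $\sigma_j$ is zero where the coordinate is clipped. Elsewhere its absolute value is at most $\varepsilon y_0/y_i\le\varepsilon K^4\le1$.

*The argument $s_1$ (and likewise $s_2$).* For $s_1\le y_0/2$ both functions are constant. For $s_1>y_0/2$ the slope of $B_j$ is 1, and that of $\sigma_j$ has absolute value at most $2\varepsilon\le1$.

*The argument $y_0$.* The slope of $B_j$ is at least 1. Since $|\lambda\chi'(\lambda)|\le3$, the factor $y_0\chi(s_1/y_0)\chi(s_2/y_0)$ has slope at most 7 in absolute value, and the factor itself is at most $y_0$. The remaining factor of $\sigma_j$ has absolute value at most $\varepsilon$, and its slope has absolute value at most $\varepsilon d/y_0$. So the slope of $\sigma_j$ has absolute value at most $(7+d)\varepsilon\le1$. □
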